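\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\fimp}{f^{\bf imp}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Global complexity guarantees for an implicit zeroth-order method for nonconvex two-stage stochastic MPECs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
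\maketitle

\begin{abstract}
Implicit zeroth-order methods solve stochastic mathematical programs with equilibrium constraints (SMPECs) to global optimality when the implicit objective is convex. Otherwise they are only known to reach approximately stationary points. We prove global guarantees without this convexity for two-stage SMPECs in which the leader's decision reaches the followers through an additive random shock. The complexity is governed by one number $\kappa$, formed from the Lipschitz constants of the leader's loss, the curvature of her own cost, and the noise level. {\bf (I) Upper bounds.} For Gaussian shocks and a strongly convex own cost, the implicit objective is convex if $\kappa\le1$. For every $\kappa$, restarts of a zeroth-order stochastic approximation scheme find a global $\epsilon$-minimizer in $\R^n$ with $n\epsilon^{-\kappa/2-1}+\epsilon^{-\kappa/2-2}$ lower-level solves, up to logarithmic factors. Thus $\kappa$ takes the place of the dimension in the classical bound $\epsilon^{-n/2}$ for global optimization. We also treat non-Gaussian shocks, merely convex own costs, and non-monotone lower-level problems with discontinuous equilibria. {\bf (II) Lower bounds.} Every method needs $\Omega(\epsilon^{-(\lceil\kappa\rceil-1)/2})$ evaluations, so the exponent $\kappa/2$ is optimal up to an additive constant. For merely convex costs our bound is optimal up to a constant factor in the exponent. Single-stage problems with the same data can require exponentially many evaluations in $n$.
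\end{abstract}

\section{Introduction}
In a mathematical program with equilibrium constraints (MPEC), a leader selects $x\in\X\subseteq\R^n$ and a group of followers answers with a solution $y\in\R^m$ of a variational inequality that depends on $x$ \cite{LPR,OKZ}. For a convex set $\Y$ and a map $G$, the solution set is
\[
\mathrm{SOL}(\Y,G)\triangleq\{y\in\Y:(\tilde y-y)^TG(y)\ge0\ \text{ for all }\tilde y\in\Y\}.
\]
A stochastic MPEC \cite{PW} is called \emph{two-stage} if the followers observe the random data before they act, and \emph{single-stage} if they act on expected values. Substituting their response into the leader's expected loss gives the implicit function $\fimp$, which is nonconvex in general.

Cui, Shanbhag and Yousefian \cite{CSY} obtained non-asymptotic guarantees for both models by applying zeroth-order stochastic approximation to $\fimp$. If $\fimp$ is convex, their exact scheme finds a global $\epsilon$-minimizer with $\cO(n^2\epsilon^{-2})$ lower-level solves. If it is not, they obtain an approximately stationary point of a smoothed problem. We determine the cost of \emph{global} minimization in the second case for a broad class of two-stage problems.

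\smallskip
\noindent{\bf\large 1.1. Problems of interest.}
Let $\omega=(\xi,\zeta)$, where $\xi$ is a random vector called the \emph{shock} and $\zeta$ collects all other random data. Let $A$ be a matrix. The followers' problem depends on $x$ through the \emph{signal}
\[
s(x,\omega)\triangleq(z,\zeta),\qquad z\triangleq Ax+\xi .
\]
Their response to a signal $s$ is $y(s)\in\mathrm{SOL}(\Y(s),G(\bullet,s))$, and the leader solves
\begin{equation}\label{prob}\tag{SMPEC$^{\bf 2s}$}
\min_{x\in\X}\ \fimp(x)\triangleq h(x)+\E\big[\tilde f(x,y(s),s)\big],\qquad s=s(x,\omega).
\end{equation}
Here $h$ is the leader's own cost. We take $h$ and $\tilde f(\bullet,y,s)$ to be convex, so that the nonconvexity is caused by the dependence of the signal and the response on $x$. No convexity in $y$ or $s$ is required, and $\Y$, $G$ and $\tilde f$ may depend on $s$ nonlinearly. Three examples follow.

\smallskip\noindent(i) {\bf Tolls, taxes and subsidies.} Let $G(y,s)=F(y)+Ax+\xi$ on a fixed set $\Y$. The leader adds charges to the followers' uncertain marginal costs and suffers a loss $\tilde f(y)$.

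\smallskip\noindent(ii) {\bf Stackelberg--Nash--Cournot markets} \cite{SSM,DX,CSY}. Prices in $n$ markets are $\bar a+\xi-b(x+Q)$, where $Q$ is the followers' total supply. The followers' game depends only on $z=\xi-bx$, and the negative revenue $\tilde f=-x^T(\bar a+z-bQ)$ is linear in its first argument.

\smallskip\noindent(iii) {\bf Imperfect implementation.} Take any two-stage SMPEC defined for all $x\in\R^n$, and suppose that the decision actually carried out is $z=x+\xi$.

\smallskip
\noindent{\bf\large 1.2. Gaps and contributions.}
Three questions are left open by \cite{CSY}.

\smallskip\noindent(a) \emph{Global guarantees without implicit convexity.} Later work on SMPECs and related problems \cite{QSY,ESY,FP,KPWZS,LWYL} improves and extends the stationarity guarantees. General global methods pay for the dimension. A smooth function of $n$ variables requires $\Omega(\epsilon^{-n/2})$ evaluations \cite{NY}, and the bounds for Langevin dynamics \cite{RRT} and for decision-dependent distributions \cite{JZM} are exponential in $n$ in the worst case. Dimension-free bounds for Langevin dynamics \cite{MSMS} use a prescribed spectral decay and are not polynomial in $1/\epsilon$. For quadratic programs, Vavasis \cite{Vav} replaced $n$ in the exponent by the number of negative eigenvalues. That argument needs a fixed low-dimensional subspace containing all the nonconvexity, which \eqref{prob} need not have.

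\smallskip\noindent(b) \emph{Conditions for convexity.} Implicit convexity has been verified in particular models \cite{PW,SSM,DX}, but \cite{CSY} points out the lack of explicit general conditions.

\smallskip\noindent(c) \emph{Non-monotone followers.} The final section of \cite{CSY} asks for methods that do not rely on strong monotonicity at the lower level.

\medskip\noindent{\bf Contributions.}
Let $h$ be $\mu$-strongly convex. Let $L_1$ and $L_2$ be the Lipschitz constants of the loss $\tilde f$ with respect to the direct effect of $x$ and its effect through the signal. Let $\I$ bound the information about $x$ in the signal; for $\xi\sim\mathcal N(0,\sigma^2I)$ it equals $\|A\|^2/\sigma^2$. Precise definitions are in Section~\ref{sec:def}. Put
\begin{equation}\label{kappa}
L\triangleq2L_1+L_2,\qquad \kappa\triangleq\frac{\I L^2}{\mu^2}.
\end{equation}
In example (i), with $F$ $\mu_F$-strongly monotone, $\tilde f$ $\tilde L_0$-Lipschitz and Gaussian shocks, we may take $L_1=0$ and $L_2=\tilde L_0\|A\|/\mu_F$. Then $\kappa=(\tilde L_0\|A\|^2/(\mu\mu_F\sigma))^2$, whatever $n$, $m$ and the rank of $A$ may be. Our results, summarized in Table~\ref{tab}, are as follows.

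\smallskip\noindent{\bf(1) Strongly convex own cost.} With Gaussian shocks, $\kappa\le1$ implies that $\fimp$ is convex (Proposition~\ref{prop:convex}). Our main result, Theorem~\ref{thm:main}, covers every $\kappa$. One run of a zeroth-order scheme returns a global $\epsilon$-minimizer with probability at least $\epsilon^{\kappa/2}$, up to logarithmic factors and independently of the dimension. Restarts therefore give a complexity that is linear in $n$ and polynomial in $1/\epsilon$ for each fixed $\kappa$. For more general shocks we obtain the exponent $2\kappa/3$.

\smallskip\noindent{\bf(2) Merely convex own cost.} If $\X$ has diameter $D$, then $\exp(\cO(\I L^2D^4/\epsilon^2))$ runs suffice (Theorem~\ref{thm:convex}).

\smallskip\noindent{\bf(3) Non-monotone lower level.} For Gaussian shocks and a bounded loss, both results extend to an arbitrary measurable selection of equilibria (Theorem~\ref{thm:nonmono}).

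\smallskip\noindent{\bf(4) Lower bounds.} Theorem~\ref{thm:lower} shows that the threshold $\kappa=1$, the coefficient $1/2$ of $\kappa$, and the order of the exponent in (2) are optimal. Proposition~\ref{prop:cut} shows that, under a standard complexity hypothesis, the exponential dependence persists for explicitly given linear complementarity constraints. Proposition~\ref{prop:single} shows that no such guarantee holds for single-stage problems.

\begin{table}[t]
\centering\small
\caption{Evaluations needed for a global $\epsilon$-minimizer. Each evaluation takes at most one lower-level solve. Dimension-free constants and powers of logarithms are omitted.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l||c|c|}\hline
Model & Shocks & Upper bound & Lower bound\\\hline
Two-stage, $\mu>0$ & Gaussian & $\epsilon^{-\kappa/2}(n\epsilon^{-1}+\epsilon^{-2})$ & $\epsilon^{-(\lceil\kappa\rceil-1)/2}$\\
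Two-stage, $\mu>0$ & Assumption~\ref{ass:shock} & $\epsilon^{-2\kappa/3}(n\epsilon^{-1}+\epsilon^{-2})$ & $\epsilon^{-(\lceil\kappa\rceil-1)/2}$\\
Two-stage, $\mu=0$ & Assumption~\ref{ass:shock} & $n\epsilon^{-2}\exp(\cO(\I L^2D^4\epsilon^{-2}))$ & $\exp(\Omega(\I L^2D^4\epsilon^{-2}))$\\
Single-stage, $\mu>0$ & Gaussian & -- & $\exp(\Omega(n))$\\\hline
\end{tabular}
\end{table}

\smallskip
The upper bounds rest on one observation. For a differentiable function $\varphi$, the gradient $g$ at a uniformly random point between $x$ and a global minimizer $x^*$ satisfies $\E[g]^T(x-x^*)=\varphi(x)-\varphi(x^*)$. This is all that the convex theory of stochastic approximation uses. An algorithm cannot sample on this segment because it does not know $x^*$. In \eqref{prob}, however, moving the sampling point has the same effect as shifting the shock. Hence there is another law of the shocks under which the algorithm converges as it would on a convex problem. Under that law $\|x_t-x^*\|^2$ is of order $1/t$, so the shifts shrink, and the relative entropy between the two laws over $T$ steps is about $(\kappa/2)\ln T$.

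Several ingredients come from earlier work. Random points on segments are used for finding stationary points in \cite{ZLJSJ,CMO}. Separating a decision from the distribution it induces is standard in performative prediction \cite{PZMH}, and Proposition~\ref{prop:convex} is a relative of the convexity threshold in \cite{MPZ}. Change of measure is the usual route to large-deviation lower bounds, and large deviations describe the global behavior of stochastic gradient descent for small stepsizes in \cite{AIMM}. Guessing a few samples related to an unknown optimum underlies approximation schemes for dense combinatorial problems \cite{AKK,MS}. We know of no earlier dimension-free polynomial bound of the present kind, even for a strongly convex function plus the Gaussian smoothing of a Lipschitz function.

\smallskip\noindent{\bf Notation.} We fix a global minimizer $x^*$ and put $f^*\triangleq\fimp(x^*)$. An $\epsilon$-minimizer is a point $x\in\X$ with $\fimp(x)\le f^*+\epsilon$. The Euclidean unit ball and sphere are $\mathbb B$ and $\mathbb S$, and $\X_\eta\triangleq\X+\eta\mathbb B$. Relative entropy is denoted by $\KL$. We use its chain rule, convexity and data-processing inequality \cite{CT}.

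\section{Preliminaries}
We state the assumptions in Section~\ref{sec:def} and derive a condition for convexity in Section~\ref{sec:crit}. Section~\ref{sec:tools} contains two lemmas used in the analysis.

\subsection{Problem definition}\label{sec:def}
Assume that $y(s)$ is defined for every signal and that all maps are measurable. Define
\[
\Psi(x,s)\triangleq\tilde f(x,y(s),s),\qquad \psi(x,u,\omega)\triangleq\Psi(x,s(u,\omega)),\qquad\Phi(x,u)\triangleq\E[\psi(x,u,\omega)].
\]
Thus $\Phi(x,u)$ is the expected loss of $x$ when the followers respond to $u$, and $\fimp(x)=h(x)+\Phi(x,x)$. Let $P_u$ be the law of $s(u,\omega)$.

\begin{assumption}[\bf Properties of the upper level]\label{ass:upper}\hfill

\noindent(a) $\X$ is convex and compact with diameter $D>0$, and $h$ is continuous and $\mu$-strongly convex on $\X$, where $\mu\ge0$.

\noindent(b) For some $\eta_0>0$ and all $x,x',u,u'\in\X_{\eta_0}$, the variable $\psi(x,u,\bullet)$ is integrable and
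\[
|\psi(x,u,\omega)-\psi(x',u',\omega)|\le L_1(\omega)\|x-x'\|+L_2(\omega)\|u-u'\|,
\]
where $\E[L_j(\omega)^2]\le L_j^2$ for $j=1,2$ and $L=2L_1+L_2>0$.

\noindent(c) For each $u\in\X$, the function $\Phi(\bullet,u)$ is convex on $\X_{\eta_0}$.
\end{assumption}

\begin{assumption}[\bf Properties of the shock]\label{ass:shock}
There is $\I>0$ such that $\KL(P_u\|P_x)\le\frac{\I}{2}\|u-x\|^2$ for all $x,u\in\X$.
\end{assumption}

We say that the shock is \emph{Gaussian} if $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of $\zeta$, and we then take $\I=\|A\|^2/\sigma^2$. Other nonsingular covariances reduce to this case by a linear change of the signal. So does a Gaussian vector plus any independent vector, since the latter can be placed in $\zeta$. Assumption~\ref{ass:shock} also holds, with $\I=\ell\|A\|^2$, if $\xi$ is independent of $\zeta$ and has a density $e^{-V}$ with $V$ even, $\nabla V$ bounded and $\nabla^2V\preceq\ell I$. Indeed, $\E[V(\xi+d)-V(\xi)]\le\frac\ell2\|d\|^2$ for every $d$. This covers independent logistic or Student coordinates. Bounded shocks, such as the uniform ones in the experiments of \cite{CSY}, generally violate Assumption~\ref{ass:shock}. They are treated in Theorem~\ref{thm:convex}(b).

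An \emph{evaluation} returns $\hat\Psi(x,s)$, where $\hat\Psi$ is a fixed measurable function with $|\hat\Psi-\Psi|\le\chi$. The exact case is $\chi=0$. The next assumption serves only to convert evaluations into lower-level projections.

\begin{assumption}[\bf Properties of the lower level]\label{ass:lower}
For every $s$, the set $\Y(s)$ is nonempty, closed and convex with diameter at most $D_\Y$. On this set, $G(\bullet,s)$ is $\mu_F$-strongly monotone and $L_F$-Lipschitz, and $\tilde f(x,\bullet,s)$ is $\tilde L_0$-Lipschitz for all $x\in\X_{\eta_0}$.
\end{assumption}

Under Assumption~\ref{ass:lower}, start the projection method at the least-norm point of $\Y(s)$ and use the stepsize $\mu_F/L_F^2$. Each step multiplies the squared distance to $y(s)$ by at most $1-\mu_F^2/L_F^2$ \cite[proof of Theorem~3(a)]{CSY}. One evaluation therefore takes
\begin{equation}\label{lowercost}
\cO\big((L_F/\mu_F)^2\ln(2+\tilde L_0D_\Y/\chi)\big)
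\end{equation}
projections.

\subsection{A condition for implicit convexity}\label{sec:crit}
\begin{proposition}\label{prop:convex}
Let Assumption~\ref{ass:upper} hold with $\mu>0$ and let the shock be Gaussian. If $\kappa\le1$, then $\fimp$ is convex on $\X$.
\end{proposition}
\begin{proof}
Let $u,u'\in\X$, and let $W$ be a function of the signal whose second moments under $P_u$ and $P_{u'}$ are at most $\ell^2$. Let $p,p'$ be the densities of these laws and put $b=\|A(u-u')\|/\sigma$. Since $\|\sqrt p-\sqrt{p'}\|_2^2=2-2e^{-b^2/8}\le b^2/4$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{hell}
|\E_{P_u}W-\E_{P_{u'}}W|\le\|W(\sqrt p+\sqrt{p'})\|_2\,\|\sqrt p-\sqrt{p'}\|_2\le\ell\sqrt\I\,\|u-u'\|.
\end{equation}
For $\eta<\eta_0$, let $\psi^\eta(x,u,\omega)$ be the average of $\psi(x+\eta w,u+\eta w',\omega)$ over independent uniform $w,w'\in\mathbb B$, and let $\Phi^\eta=\E[\psi^\eta]$. Both functions are continuously differentiable near $\X\times\X$. The function $\psi^\eta$ has the same Lipschitz constants as $\psi$, and it and its partial gradients depend on $(u,\omega)$ only through $s(u,\omega)$. Write $\nabla_1,\nabla_2$ for the partial gradients of $\Phi^\eta$. For $x,x'\in\X$ and $d=x-x'$ we have
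\begin{align*}
d^T(\nabla_1(x,x)-\nabla_1(x',x))&\ge0, & d^T(\nabla_1(x',x)-\nabla_1(x',x'))&\ge-\sqrt\I L_1\|d\|^2,\\
d^T(\nabla_2(x,x)-\nabla_2(x',x))&\ge-\sqrt\I L_1\|d\|^2, & d^T(\nabla_2(x',x)-\nabla_2(x',x'))&\ge-\sqrt\I L_2\|d\|^2.
\end{align*}
The upper left inequality follows from Assumption~\ref{ass:upper}(c). The two on the right are \eqref{hell} applied to the partial derivatives of $\psi^\eta$ in the direction $d$. The lower left one holds because, by \eqref{hell}, $u\mapsto\Phi^\eta(x,u)-\Phi^\eta(x',u)$ is $\sqrt\I L_1\|d\|$-Lipschitz on $\X$. Adding the four shows that $\Phi^\eta(x,x)+\frac12\sqrt\I L\|x\|^2$ is convex on $\X$. Let $\eta\to0$ and note that $\sqrt\I L=\sqrt\kappa\,\mu\le\mu$.
\end{proof}

\subsection{Properties of relative entropy and spherical smoothing}\label{sec:tools}
For $x,u\in\X$, let $P_{[x,u]}\triangleq\int_0^1P_{x+\theta(u-x)}\,d\theta$. This is the law of a signal sent from a uniformly random point between $x$ and $u$.

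\begin{lemma}[\bf Entropy bounds]\label{lem:kl}\hfill

\noindent(i) For probability measures $P,Q$ and an event $\mathcal E$ with $Q(\mathcal E)>0$,
\[
\ln\frac1{P(\mathcal E)}\le\frac{\KL(Q\|P)+\ln2}{Q(\mathcal E)}.
\]
(ii) Let Assumption~\ref{ass:shock} hold and put $\rho=\|u-x\|$. Then $\KL(P_{[x,u]}\|P_x)\le\I\rho^2/6$.

\noindent(iii) If the shock is Gaussian, then also $\KL(P_{[x,u]}\|P_x)\le\I\rho^2/8+\I^2\rho^4/32$.
\end{lemma}
\begin{proof}
(i) With $p=P(\mathcal E)$ and $q=Q(\mathcal E)$, data processing gives
$\KL(Q\|P)\ge q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}\ge q\ln\frac1p-\ln2$.

(ii) By convexity, the divergence is at most $\int_0^1\frac\I2\theta^2\rho^2\,d\theta$.

(iii) Only the component of $z$ along $A(u-x)$ distinguishes the two laws. It therefore suffices to compare $\bar N=\int_0^1N_\theta\,d\theta$ with $N_0$, where $N_\theta=\mathcal N(\theta b,1)$ and $b=\|A(u-x)\|/\sigma\le\sqrt\I\rho$. We have $\ln\frac{dN_{1/2}}{dN_0}(t)=\frac{bt}2-\frac{b^2}8$, and $\bar N$ has mean $b/2$. Hence
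\[
\KL(\bar N\|N_0)=\frac{b^2}8+\KL(\bar N\|N_{1/2}).
\]
Let $\vartheta,\vartheta'$ be independent and uniform on $[-\frac12,\frac12]$. Their product is symmetric and at most $\frac14$ in absolute value. Jensen's inequality and a Gaussian integral give
\[
\KL(\bar N\|N_{1/2})\le\ln\int\Big(\frac{d\bar N}{dN_{1/2}}\Big)^2dN_{1/2}=\ln\E\big[e^{b^2\vartheta\vartheta'}\big]\le\ln\cosh\frac{b^2}4\le\frac{b^4}{32}.\qedhere
\]
\end{proof}

The next lemma is standard. The linear dependence on $n$ for central differences is due to Shamir \cite{Sha}.

\begin{lemma}[\bf Spherical smoothing]\label{lem:smooth}
Let $\varphi$ be $\ell$-Lipschitz on $\X_{\eta_0}$. For $0<\eta<\eta_0$, put $\varphi_\eta(x)\triangleq\E[\varphi(x+\eta w)]$ with $w$ uniform on $\mathbb B$.

\noindent(i) On $\X$, the function $\varphi_\eta$ is continuously differentiable and $|\varphi_\eta-\varphi|\le\ell\eta$. It is convex if $\varphi$ is.

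\noindent(ii) Let $x\in\X$ and let $v_1,\dots,v_B$ be independent and uniform on $\mathbb S$. Then the vector
\[
\frac n{2\eta B}\sum_{i=1}^B\big(\varphi(x+\eta v_i)-\varphi(x-\eta v_i)\big)v_i
\]
has mean $\nabla\varphi_\eta(x)$, and its expected squared norm is at most $(1+2n/B)\ell^2$.
\end{lemma}
\begin{proof}
Part (i), the formula for the mean, and the bound $\|\nabla\varphi_\eta\|\le\ell$ follow from \cite[Lemma~1]{CSY}. The function $q(v)=(\varphi(x+\eta v)-\varphi(x-\eta v))/(2\eta)$ is odd and $\ell$-Lipschitz. For $n\ge2$, the Poincar\'e inequality on $\mathbb S$ gives $\E[q(v)^2]\le\ell^2/(n-1)$. Hence $\E\|nq(v)v\|^2\le2n\ell^2$, and this also holds for $n=1$. Averaging $B$ independent copies divides the variance by $B$.
\end{proof}

\section{Zeroth-order methods for nonconvex two-stage SMPECs}
Section~\ref{sec:scheme} describes the scheme, and Section~\ref{sec:guided} analyzes it under a modified law. Sections~\ref{sec:strong} and~\ref{sec:mere} give the guarantees for strongly convex and merely convex $h$. Section~\ref{sec:nonmono} treats non-monotone followers.

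\subsection{An implicit zeroth-order scheme with restarts}\label{sec:scheme}
Each iteration draws one scenario and estimates either the direct effect of $x$ or its effect through the signal. The two options have probabilities
\[
p_1\triangleq\frac{L_1}{L_1+2L_2},\qquad p_2\triangleq\frac{2L_2}{L_1+2L_2}.
\]
Put $M^2\triangleq\sum_{j:p_j>0}L_j^2/p_j=\frac12(L_1+2L_2)L$. A direct calculation gives
\begin{equation}\label{M}
L_1+L_2\le M\le L,\qquad(4p_1+p_2)M^2=L^2.
\end{equation}
For a signal $s=(z,\zeta)$ and directions $v=(v_1,\dots,v_B)$, the two estimators are
\begin{align*}
g^{(1)}(x,s,v)&\triangleq\frac n{2\eta B}\sum_{i=1}^B\big(\hat\Psi(x+\eta v_i,s)-\hat\Psi(x-\eta v_i,s)\big)v_i,\\
g^{(2)}(x,s,v)&\triangleq\frac n{2\eta B}\sum_{i=1}^B\big(\hat\Psi(x,(z+\eta Av_i,\zeta))-\hat\Psi(x,(z-\eta Av_i,\zeta))\big)v_i.
\end{align*}
Algorithm~\ref{alg:run} feeds them into regularized dual averaging \cite{Xiao}. Its update is a proximal step for $h$ on $\X$, which is a projection when $h=\frac\mu2\|\bullet\|^2$.

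\begin{algorithm}[H]
\caption{One run of the implicit zeroth-order scheme}\label{alg:run}
\begin{algorithmic}[1]
\STATE {\bf input:} horizon $T$, weights $w_t>0$ with partial sums $W_t=\sum_{i\le t}w_i$, and $a\ge0$ with $a+\mu>0$
\STATE Let $x_1$ be a fixed minimizer of $h$ on $\X$
\FOR{$t=1,\dots,T-1$}
\STATE Draw one scenario $\omega_t$ and set $s_t:=s(x_t,\omega_t)$
\STATE Independently, draw $J_t\in\{1,2\}$ with probabilities $p_1,p_2$ and $v^t$ uniformly from $\mathbb S^B$
\STATE $g_t:=g^{(J_t)}(x_t,s_t,v^t)/p_{J_t}$
\STATE $x_{t+1}:=\argmin_{x\in\X}\big\{W_{t+1}h(x)+\sum_{i\le t}w_ig_i^Tx+\frac a2\|x-x_1\|^2\big\}$
\ENDFOR
\STATE Return $x_R$, where $R\in\{1,\dots,T\}$ is drawn independently with probabilities $w_t/W_T$
\end{algorithmic}
\end{algorithm}

\begin{definition}[\bf Estimator parameters]\label{def:par}
Let $\underline L$ be the smallest positive number among $L_1,L_2$. Given $\epsilon>0$, $\delta\in(0,1]$ and $\beta>0$, set
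\[
B:=\Big\lceil\frac{8n}\delta\Big\rceil,\qquad\eta:=\min\Big\{\frac{\eta_0}2,\frac\beta{4L}\Big\},\qquad\chi:=\min\Big\{\frac{\eta\beta}{4nD},\frac{\eta\delta\underline L}{8n},\frac\epsilon{16}\Big\}.
\]
\end{definition}

Algorithm~\ref{alg:restart} repeats the run and compares the outputs by the median-of-means method \cite{NY}. Put $\bar D\triangleq\min\{D,2L/\mu\}$, with $\bar D=D$ if $\mu=0$.

\begin{algorithm}[H]
\caption{Restarts and selection}\label{alg:restart}
\begin{algorithmic}[1]
\STATE {\bf input:} number of runs $S$, accuracy $\epsilon$, failure probability $\alpha\in(0,1)$
\STATE Run Algorithm~\ref{alg:run} independently $S$ times to obtain $\hat x_1,\dots,\hat x_S$
\STATE Replace $\hat x_j$ by $x_1$ whenever $\|\hat x_j-x_1\|>\bar D$
\STATE For each $j$, draw $\lceil8\ln(2S/\alpha)\rceil$ groups of $\lceil256L^2\bar D^2/\epsilon^2\rceil$ new scenarios. Let $d_j$ be the median of the group averages of $\hat\Psi(\hat x_j,s(\hat x_j,\omega))-\hat\Psi(x_1,s(x_1,\omega))$
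\STATE Return a point $\hat x_j$ that minimizes $h(\hat x_j)+d_j$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\bf Restarts]\label{lem:restart}
Let Assumption~\ref{ass:upper} hold and let $\chi\le\epsilon/16$. Suppose that one run returns an $\epsilon/2$-minimizer with probability at least $\pi>0$. Then Algorithm~\ref{alg:restart} with $S=\lceil\pi^{-1}\ln(2/\alpha)\rceil$ returns an $\epsilon$-minimizer with probability at least $1-\alpha$.
\end{lemma}
\begin{proof}
Some run succeeds with probability at least $1-\alpha/2$. Step~3 does not increase any objective value, because $\fimp(x)-\fimp(x_1)\ge\frac\mu2\|x-x_1\|^2-L\|x-x_1\|$. With exact evaluations, the differences in Step~4 have mean $\Phi(\hat x_j,\hat x_j)-\Phi(x_1,x_1)$ and variance at most $L^2\bar D^2$. By Chebyshev's inequality, each group average is within $\epsilon/8$ of the mean with probability at least $3/4$. By Hoeffding's inequality and a union bound, all $S$ medians are within $\epsilon/8$ with probability at least $1-\alpha/2$. Inexact evaluations move each median by at most $2\chi\le\epsilon/8$. The selected point is then within $\epsilon/2$ of the best candidate in objective value.
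\end{proof}

\subsection{Analysis under a guided law}\label{sec:guided}
The output of Algorithm~\ref{alg:run} is a function of $R$ and the triples $(J_t,s_t,v^t)$. Let $\PP$ be their joint law, and let $\F_t$ be generated by the triples with index less than $t$. Under $\PP$, the law of $s_t$ given $\F_t$, $J_t$ and $v^t$ is $P_{x_t}$. Define the \emph{guided law} $\QQ$ by changing only this conditional law:
\begin{equation}\label{guided}
s_t\sim P_{x^*}\ \text{ if }J_t=1,\qquad s_t\sim P_{[x_t,x^*]}\ \text{ if }J_t=2.
\end{equation}
The guided law appears only in the proofs. We write
\[
\rho_t\triangleq\|x_t-x^*\|,\qquad\phi_t\triangleq\Phi(x_t,x_t)-\Phi(x^*,x^*),\qquad e_t\triangleq\fimp(x_t)-f^*\ge0.
\]
Let $c_t$ be the relative entropy of the conditional law of $(J_t,s_t,v^t)$ given $\F_t$ under $\QQ$ with respect to the one under $\PP$. By the chain rule, $\KL(\QQ\|\PP)=\sum_{t<T}\E_\QQ[c_t]$.

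\begin{lemma}[\bf Properties of the guided zeroth-order gradient]\label{lem:guided}
Let Assumption~\ref{ass:upper} hold, with parameters as in Definition~\ref{def:par}. Then the following hold for $t<T$.

\noindent{\bf(a)} $\E_\QQ[g_t\mid\F_t]^T(x_t-x^*)\ge\phi_t-\beta$.

\noindent{\bf(b)} $\E_\QQ[\|g_t\|^2\mid\F_t]\le(1+\delta)M^2$.

\noindent{\bf(c)} Under Assumption~\ref{ass:shock}, $c_t\le\dfrac{\I L^2}{6M^2}\rho_t^2$. For a Gaussian shock, also $c_t\le\dfrac{\I L^2}{8M^2}\rho_t^2\,(1+\I\rho_t^2)$.
\end{lemma}
\begin{proof}
Condition on $\F_t$ and write $x=x_t$. Suppose first that $\hat\Psi=\Psi$. A signal with law $P_u$ can be written as $s=s(u,\omega)$, and then $(z\pm\eta Av_i,\zeta)=s(u\pm\eta v_i,\omega)$. For such a signal, $g^{(1)}$ is the estimator of Lemma~\ref{lem:smooth} for $\psi(\bullet,u,\omega)$ at $x$, and $g^{(2)}$ is the same estimator for $\psi(x,\bullet,\omega)$ at $u$.

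{\bf(a)} Put $\varphi^1=\Phi(\bullet,x^*)$ and $\varphi^2=\Phi(x,\bullet)$. Given $J_t=1$, the mean of $g^{(1)}$ is $\nabla\varphi^1_\eta(x)$. Since $\varphi^1$ is convex,
\[
\nabla\varphi_\eta^1(x)^T(x-x^*)\ge\varphi^1_\eta(x)-\varphi^1_\eta(x^*)\ge\Phi(x,x^*)-\Phi(x^*,x^*)-2\eta L_1.
\]
Given $J_t=2$, the mean of $g^{(2)}$ is the average of $\nabla\varphi^2_\eta$ over the segment, and
\[
\int_0^1\nabla\varphi^2_\eta(x+\theta(x^*-x))^T(x-x^*)\,d\theta=\varphi^2_\eta(x)-\varphi^2_\eta(x^*)\ge\Phi(x,x)-\Phi(x,x^*)-2\eta L_2.
\]
The mean of $g_t$ is the sum of these two means. This remains true if $p_j=0$, since then $L_j=0$ and $\varphi^j$ is constant. Adding the inequalities gives (a) with an error of at most $2\eta L\le\beta/2$. Inexact evaluations change each $g^{(j)}$ by at most $n\chi/\eta$ in norm. They add at most $2n\chi D/\eta\le\beta/2$ to the error.

{\bf(b)} Apply Lemma~\ref{lem:smooth}(ii) conditionally on $\omega$. For $p_j>0$ and a signal with any law $P_u$, $u\in\X$, we obtain
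\[
\big(\E\|g^{(j)}\|^2\big)^{1/2}\le L_j\sqrt{1+2n/B}+n\chi/\eta\le(1+\delta/4)L_j.
\]
The bound passes to mixtures over $u$. Hence $\E_\QQ[\|g_t\|^2\mid\F_t]\le(1+\delta/4)^2M^2\le(1+\delta)M^2$.

{\bf(c)} We have $c_t=p_1\KL(P_{x^*}\|P_x)+p_2\KL(P_{[x,x^*]}\|P_x)$. By Lemma~\ref{lem:kl}(ii), this is at most $(3p_1+p_2)\I\rho_t^2/6$. For a Gaussian shock, Lemma~\ref{lem:kl}(iii) bounds it by $(4p_1+p_2)(\I\rho_t^2/8)(1+\I\rho_t^2/4)$. Both claims now follow from \eqref{M}.
\end{proof}

The iterate $x_t$ minimizes over $\X$ the function
\[
m_t(x)\triangleq W_th(x)+\sum_{i<t}w_ig_i^Tx+\frac a2\|x-x_1\|^2,
\]
which is strongly convex with modulus $a_t\triangleq a+\mu W_t$. Define $U_t\triangleq m_t(x^*)-m_t(x_t)-w_t\phi_t$. This variable is $\QQ$-integrable by Lemma~\ref{lem:guided}(b) and the compactness of $\X$.

\begin{lemma}[\bf Recursion under the guided law]\label{lem:rec}
Let Assumption~\ref{ass:upper} hold, with parameters as in Definition~\ref{def:par}.

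\noindent{\bf(a)} $U_1+w_1e_1=\frac a2\rho_1^2$, and $U_t\ge\frac{a_t}2\rho_t^2-w_tM\rho_t$ for $t\le T$.

\noindent{\bf(b)} For $t<T$,
\[
\E_\QQ[U_{t+1}+w_{t+1}e_{t+1}\mid\F_t]\le U_t+\frac{(1+\delta)M^2w_t^2}{2a_t}+w_t\beta.
\]
\end{lemma}
\begin{proof}
{\bf(a)} The identity follows from $e_t=h(x_t)-h(x^*)+\phi_t$. The inequality follows from strong convexity and $|\phi_t|\le(L_1+L_2)\rho_t\le M\rho_t$.

{\bf(b)} We have $m_{t+1}(x)=m_t(x)+w_tg_t^Tx+w_{t+1}h(x)$. Therefore
\[
U_{t+1}+w_{t+1}e_{t+1}=m_t(x^*)-m_t(x_{t+1})+w_tg_t^T(x^*-x_{t+1}).
\]
Strong convexity gives $m_t(x_{t+1})\ge m_t(x_t)+\frac{a_t}2\|x_{t+1}-x_t\|^2$. Young's inequality gives $w_tg_t^T(x_t-x_{t+1})\le\frac{w_t^2}{2a_t}\|g_t\|^2+\frac{a_t}2\|x_{t+1}-x_t\|^2$. It follows that
\[
U_{t+1}+w_{t+1}e_{t+1}\le U_t+w_t\big(\phi_t-g_t^T(x_t-x^*)\big)+\frac{w_t^2}{2a_t}\|g_t\|^2.
\]
Take conditional expectations and apply Lemma~\ref{lem:guided}(a,b).
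\end{proof}

\subsection{Strongly convex own cost}\label{sec:strong}
\begin{definition}[\bf Parameters for $\mu>0$]\label{def:strong}
For $0<\epsilon\le L^2/\mu$, put $\Gamma:=L^2/(\mu\epsilon)$ and $\Lambda:=8+\ln\Gamma$. Use Definition~\ref{def:par} and Algorithm~\ref{alg:run} with
\[
w_t:=t,\qquad a:=0,\qquad T:=\lceil5\Gamma\Lambda\rceil,\qquad\delta:=1/\Lambda,\qquad\beta:=\delta M^2/(\mu T).
\]
\end{definition}
For larger $\epsilon$ there is nothing to do, since $e_1\le L\rho_1-\frac\mu2\rho_1^2\le L^2/(2\mu)$.

\begin{theorem}[\bf Global rate and complexity statements for $\mu>0$]\label{thm:main}
Let Assumptions~\ref{ass:upper} and~\ref{ass:shock} hold with $\mu>0$. Let $\kappa$ be given by \eqref{kappa} and the parameters by Definition~\ref{def:strong}. There is an absolute constant $C$ for which the following hold.

\noindent{\bf(a)} Algorithm~\ref{alg:run} returns a global $\epsilon/2$-minimizer with probability at least
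\[
\tfrac13\,(C\Lambda\Gamma)^{-2\kappa/3}.
\]
{\bf(b)} If the shock is Gaussian, this probability is also at least
\[
\tfrac13\,\big(C(1+\kappa)\Lambda^3\,\Gamma\big)^{-\kappa/2}.
\]
{\bf(c)} Let $\pi$ be an applicable bound from (a) or (b) and let $S=\lceil\pi^{-1}\ln(2/\alpha)\rceil$. Then Algorithm~\ref{alg:restart} returns a global $\epsilon$-minimizer with probability at least $1-\alpha$, at the following cost.

\noindent(c-1) The number of upper-level proximal steps is $\cO(S\Gamma\Lambda)$.

\noindent(c-2) The number of evaluations, and hence of scenarios and of lower-level solves, is
\[
\cO\big(S\,(n\Gamma\Lambda^2+\Gamma^2\ln(2S/\alpha))\big).
\]
(c-3) Under Assumption~\ref{ass:lower}, the number of lower-level projections is at most the bound in (c-2) multiplied by \eqref{lowercost}.
\end{theorem}

\begin{proof}
Put $K^2\triangleq(1+2\delta)M^2$. Since $\delta\le1/8$, we have $M^2\le K^2\le\frac54L^2$. Define $Z_t\triangleq1+\mu U_t/K^2$. Here $a_t=\mu t(t+1)/2\ge\mu t^2/2$, so Lemma~\ref{lem:rec}(a) gives
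\begin{equation}\label{Zrho}
Z_t\ge\Big(\frac{\mu t\rho_t}{2K}-1\Big)^2\ge0,\qquad\text{and hence}\qquad\rho_t\le\frac{2K}{\mu t}\big(1+\sqrt{Z_t}\big).
\end{equation}
The last two terms in Lemma~\ref{lem:rec}(b) add up to at most $K^2/\mu$. Thus
\begin{equation}\label{Zrec}
Z_1+\frac\mu{K^2}e_1=1,\qquad\E_\QQ\Big[Z_{t+1}+\frac{\mu(t+1)}{K^2}e_{t+1}\,\Big|\,\F_t\Big]\le Z_t+1.
\end{equation}
Summing gives $\E_\QQ[Z_t]+\frac\mu{K^2}\sum_{i\le t}i\,\E_\QQ[e_i]\le t$. All terms on the left are nonnegative, because $x^*$ is a global minimizer. We draw two conclusions.

First, $\E_\QQ[e_R]\le2K^2/(\mu(T+1))\le\delta\epsilon/2$. By Markov's inequality, the event $\mathcal E\triangleq\{e_R\le\epsilon/2\}$ satisfies
\begin{equation}\label{QE}
\QQ(\mathcal E)\ge1-\delta.
\end{equation}
Second, $\E_\QQ[Z_t]\le t$. With \eqref{Zrho} and Jensen's inequality, this yields
\[
\E_\QQ[\rho_t^2]\le\frac{4K^2}{\mu^2}\big(t^{-1}+2t^{-3/2}+t^{-2}\big).
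\]
Since $\sum_{t\ge1}(2t^{-3/2}+t^{-2})<7$, we obtain for every integer $1\le T'\le T$
\begin{equation}\label{sumrho}
\frac{\I L^2}{M^2}\sum_{t\le T'}\E_\QQ[\rho_t^2]\le4(1+2\delta)\kappa\,(\ln T'+8).
\end{equation}

We also need a numerical bound. From $T\le6\Gamma\Lambda$ and $\Lambda\ge8$ we get $\ln T+8\le\Lambda+\ln(6\Lambda)\le\frac32\Lambda$. Since $\delta=1/\Lambda\le1/8$,
\begin{equation}\label{num}
\frac{(1+2\delta)(1+\delta)}{1-2\delta}(\ln T+8)\le(1+7\delta)(\ln T+8)\le\ln T+19.
\end{equation}

{\bf(a)} Lemma~\ref{lem:guided}(c) and \eqref{sumrho} give $\KL(\QQ\|\PP)\le\frac23(1+2\delta)\kappa(\ln T+8)$. By Lemma~\ref{lem:kl}(i), \eqref{QE} and \eqref{num},
\[
\ln\frac1{\PP(\mathcal E)}\le\frac{2\kappa}3(\ln T+19)+\ln3.
\]
The claim follows from $T\le6\Gamma\Lambda$.

{\bf(b)} The second bound in Lemma~\ref{lem:guided}(c) is useful only when $\I\rho_t^2$ is small. We therefore stop the guidance if a late iterate is far from $x^*$. Let $t_0\triangleq\lceil30\kappa/\delta^2\rceil$. Let $\tau$ be the first $t$ with $t_0\le t\le T$ and $\I\rho_t^2>\delta$, and let $\tau=\infty$ if there is none.

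We claim that $\QQ(\tau<\infty)\le\delta$. We may assume $t_0\le T$. Define
\[
Y_t\triangleq\frac{1+Z_t}{t^2}+\frac1t.
\]
By \eqref{Zrec} and the inequality $\frac1{(t+1)^2}+\frac1{t+1}\le\frac1t$, this is a nonnegative supermartingale under $\QQ$, and $\E_\QQ[Y_{t_0}]\le3/t_0$. By \eqref{Zrho},
\[
\I\rho_t^2\le\frac{8\I K^2}{\mu^2}\cdot\frac{1+Z_t}{t^2}\le10\kappa Y_t.
\]
The maximal inequality for nonnegative supermartingales gives $\QQ(\tau<\infty)\le30\kappa/(\delta t_0)\le\delta$, as claimed.

Let $\QQ'$ be the law that draws $s_t$ by \eqref{guided} when $t<\tau$ and from $P_{x_t}$ when $t\ge\tau$. It is well defined because $\{t<\tau\}\in\F_t$. The laws $\QQ'$ and $\QQ$ agree on $\F_t$-measurable subsets of $\{t<\tau\}$, and on all events contained in $\{\tau=\infty\}$. Consequently
\[
\QQ'(\mathcal E)\ge1-2\delta,\qquad\KL(\QQ'\|\PP)=\sum_{t<T}\E_\QQ\big[\mathbf 1_{\{t<\tau\}}c_t\big].
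\]
For $t<t_0$ use the first bound of Lemma~\ref{lem:guided}(c), writing $\frac16=\frac18+\frac1{24}$. For $t_0\le t<\tau$ use the second bound, in which $\I\rho_t^2\le\delta$. Applying \eqref{sumrho} with $T'=T$ and with $T'=\min\{t_0,T\}$ gives
\[
\KL(\QQ'\|\PP)\le(1+2\delta)\kappa\Big(\frac{1+\delta}2(\ln T+8)+\frac16(\ln t_0+8)\Big).
\]
By Lemma~\ref{lem:kl}(i), \eqref{num} and $(1+2\delta)/(1-2\delta)\le3$,
\[
\ln\frac1{\PP(\mathcal E)}\le\frac\kappa2\big(\ln T+\ln t_0+27\big)+\ln3.
\]
The claim follows from $T\le6\Gamma\Lambda$ and $t_0\le30(1+\kappa)\Lambda^2$.

{\bf(c)} Correctness follows from Lemma~\ref{lem:restart}. One run takes at most $T$ proximal steps and $2BT=\cO(n\Gamma\Lambda^2)$ evaluations. Since $L\bar D/\epsilon\le2\Gamma$, the selection takes $\cO(\Gamma^2\ln(2S/\alpha))$ evaluations per candidate. This proves (c-1) and (c-2), and \eqref{lowercost} gives (c-3).
\end{proof}

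\begin{remark}[\bf Sampling]
A run uses neither the density of the shock nor $\I$. Only the number of restarts depends on them. The schemes of \cite{CSY} draw a new scenario with each direction, whereas Algorithm~\ref{alg:run} uses one scenario for all $B$ directions. Entropy is spent on scenarios and not on directions, which is why $n$ does not enter the exponent.
\end{remark}

\subsection{Merely convex own cost}\label{sec:mere}
The next result allows $h=0$.

\begin{theorem}[\bf Global rate and complexity statements for $\mu\ge0$]\label{thm:convex}
Let Assumption~\ref{ass:upper} hold and let $0<\epsilon\le LD$. Use Definition~\ref{def:par} and Algorithm~\ref{alg:run} with $w_t:=1$, $T:=\lceil144L^2D^2/\epsilon^2\rceil$, $a:=L\sqrt T/D$, $\delta:=1$ and $\beta:=\epsilon/8$.

\noindent{\bf(a)} Under Assumption~\ref{ass:shock}, one run returns a global $\epsilon/2$-minimizer with probability at least $\frac14\exp(-144\,\I L^2D^4/\epsilon^2)$.

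\noindent{\bf(b)} In place of Assumption~\ref{ass:shock}, suppose that a law $P_{\rm ref}$ satisfies $\KL(P_u\|P_{\rm ref})\le\mathcal C$ for all $u\in\X$. If Algorithm~\ref{alg:run} draws each $s_t$ from $P_{\rm ref}$, then this probability is at least $\frac14\exp(-288\,\mathcal CL^2D^2/\epsilon^2)$.

\noindent{\bf(c)} Let $\pi$ be the applicable bound and let $S=\lceil\pi^{-1}\ln(2/\alpha)\rceil$. Then Algorithm~\ref{alg:restart} returns a global $\epsilon$-minimizer with probability at least $1-\alpha$, using $\cO\big(S(n+\ln(2S/\alpha))L^2D^2/\epsilon^2\big)$ evaluations.
\end{theorem}
\begin{proof}
The guided law is the same in (a) and (b), and Lemma~\ref{lem:rec} does not use Assumption~\ref{ass:shock}. Since $a_t\ge a$ and $M\le L$, that lemma gives $U_T\ge-L^2/(2a)$ and
\[
\E_\QQ[U_T]+\sum_{t\le T}\E_\QQ[e_t]\le\frac{aD^2}2+(T-1)\Big(\frac{L^2}a+\beta\Big).
\]
Hence $\E_\QQ[e_R]\le\frac{3LD}{2\sqrt T}+\beta\le\frac\epsilon4$, and so $\QQ(e_R\le\epsilon/2)\ge\frac12$. By convexity of relative entropy, each step contributes at most $\I D^2/2$ to $\KL(\QQ\|\PP)$ in case (a), and at most $\mathcal C$ in case (b). There are $T-1\le144L^2D^2/\epsilon^2$ steps, so Lemma~\ref{lem:kl}(i) proves (a) and (b). Part (c) follows from Lemma~\ref{lem:restart} by counting as before.
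\end{proof}

\begin{remark}[\bf Bounded shocks]
Let $\xi$ be independent of $\zeta$ and uniform on $\prod_i[-b_i,b_i]$, and let $A\X\subseteq\prod_i[-r_i,r_i]$. Drawing $z$ uniformly from the sum of the two boxes gives $\mathcal C=\sum_i\ln(1+r_i/b_i)$ in part (b).
\end{remark}

\subsection{Non-monotone lower-level problems}\label{sec:nonmono}
Without monotonicity, the followers may have many equilibria and their response may jump. Let $y(s)$ be any measurable selection, for example an optimistic one, a pessimistic one, or the output of a given solver. We count calls to this selection and take $\hat\Psi=\Psi$.

\begin{theorem}[\bf Arbitrary equilibrium selections]\label{thm:nonmono}
Let the shock be Gaussian. Let Assumption~\ref{ass:upper} hold, except that the inequality in (b) is required only for $u=u'$. Suppose that $|\Psi(x,s)|\le H$ for all $x\in\X$ and all $s$. Put
\[
\I:=2\|A\|^2/\sigma^2,\qquad L_2:=H\sqrt\I,
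\]
and define $L$ and, if $\mu>0$, $\kappa$ by \eqref{kappa}. Modify the steps of Algorithm~\ref{alg:run} with $J_t=2$ as follows. Draw $\zeta$ and independent vectors $\xi',\xi_1,\dots,\xi_B\sim\mathcal N(0,\frac{\sigma^2}2I)$, put $z'=Ax_t+\xi'$, and use
\[
g^{(2)}:=\frac2{\sigma^2B}\sum_{i=1}^B\Psi(x_t,(z'+\xi_i,\zeta))\,A^T\xi_i.
\]
Then Theorem~\ref{thm:main}(a,b), for $\mu>0$, and Theorem~\ref{thm:convex}(a) remain valid. Lemma~\ref{lem:restart} remains valid if $L\bar D$ is replaced by $2H$ in Step~4 of Algorithm~\ref{alg:restart}.
\end{theorem}
\begin{proof}
In a modified step, let $(z',\zeta)$ play the role of $s_t$ and let $(\xi_i)$ play the role of $v^t$. Under the guided law, $z'=Au+\xi'$ with $u$ uniform between $x_t$ and $x^*$.

Fix $x=x_t$. Differentiating the Gaussian density shows that
\[
\E[g^{(2)}\mid z',\zeta]=A^T\nabla_{z'}\E_{\xi_1}[\Psi(x,(z'+\xi_1,\zeta))].
\]
The inner product of this vector with a unit vector $\nu$ is at most $\frac{2H}{\sigma^2}\E|\xi_1^TA\nu|\le L_2$. Each of the $B$ averaged terms has expected squared norm at most $2H^2\|A\|_F^2/\sigma^2\le nL_2^2$. Hence $\E[\|g^{(2)}\|^2\mid z',\zeta]\le(1+n/B)L_2^2$, which gives Lemma~\ref{lem:guided}(b).

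The sum $\xi'+\xi_1$ has the law of $\xi$. If $z'=Au+\xi'$, the mean of $g^{(2)}$ is therefore exactly $\nabla_u\Phi(x,u)$. In particular $\Phi(x,\bullet)$ is $L_2$-Lipschitz, and integrating over the segment gives Lemma~\ref{lem:guided}(a) as before. Lemma~\ref{lem:guided}(c) holds with the new $\I$, because both kinds of step use a Gaussian shock of variance at least $\sigma^2/2$.

The proofs of Lemma~\ref{lem:rec} and of the success probabilities use $\psi$ only through Lemma~\ref{lem:guided} and the Lipschitz constants of $\Phi$, so they apply unchanged. Finally, the differences in Step~4 have variance at most $4H^2$.
\end{proof}

\section{Lower bounds}
We consider oracle bounds in Section~\ref{sec:oracle}, explicitly given problems in Section~\ref{sec:affine}, and single-stage problems in Section~\ref{sec:single}.

\subsection{Two-stage SMPECs}\label{sec:oracle}
A method may be randomized and may know $\X$, $h$, $A$, the law of the shock and the lower-level problem. It learns about $\tilde f$ through exact evaluations at points of its choice, with $x\in\X_{\eta_0}$ and $y\in\Y(s)$. It \emph{solves} a class of problems with $N$ evaluations if, on each member, it makes at most $N$ evaluations and returns an $\epsilon$-minimizer with probability at least $2/3$.

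We use the classical argument of \cite{NY}. Suppose that a random problem agrees with a fixed reference problem outside a random region that contains all its $\epsilon$-minimizers. Suppose also that each fixed point lies in this region with probability at most $q$. Run the method on the reference problem, which produces at most $N$ query points and one output. If the region misses all of them, the method behaves identically on the random problem and fails. Hence
\begin{equation}\label{needle}
(N+1)\,q\ge2/3.
\end{equation}
We also use the cap estimate $\mathbb P(\nu^Tx\ge t)\le e^{-nt^2/2}$, valid for $\nu$ uniform on $\mathbb S$, $\|x\|\le1$ and $0<t<1$ \cite{Ball}.

\begin{theorem}[\bf Optimality of the exponents]\label{thm:lower}
Consider problems that satisfy Assumption~\ref{ass:upper} and have a Gaussian shock.

\noindent{\bf(a)} Fix positive $L_1,L_2,\mu,\I$ with $\kappa>1$, and put $k=\lceil\kappa\rceil-1$. There is $c>0$ such that, for all sufficiently small $\epsilon$, solving the problems with these constants requires at least $c\,\epsilon^{-k/2}$ evaluations. Some of these problems have a nonconvex implicit function.

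\noindent{\bf(b)} Fix positive $L,D,\I$ and $\epsilon\le LD/640$, and suppose that $n\triangleq\lfloor2^{-14}\I L^2D^4/\epsilon^2\rfloor\ge1$. Solving the problems with these constants and $h=0$ requires at least $\frac23e^{n/32}-1$ evaluations.
\end{theorem}
\begin{proof}
In both parts take $A=I$, $\sigma^2=1/\I$, $\Y=\R^n$ and $G(y,s)=y-z$, so that $y(s)=z$.

{\bf(a)} Let $n=k$, $\X=[0,\varrho]^k$, $\eta_0=\varrho$ and $h=\frac\mu2\|\bullet\|^2$. Since $k<\kappa$, we can fix $\lambda>0$ with $\vartheta\triangleq(1+\lambda/\mu)\sqrt{k/\kappa}<1$. Put $b_j=(\mu+\lambda)L_j/L$. Then $2b_1+b_2=\mu+\lambda$ and $b_j\sigma\sqrt k=\vartheta L_j$. For $\bar x\in\X$ and $0<r\le\varrho/2$, define
\[
\varphi(x)=\frac{r^2}8\Big(1-\frac{\|x-\bar x\|^2}{r^2}\Big)_+^2,\qquad\tilde f(x,y)=\frac\lambda2\|x\|^2-\lambda\varphi(x)-b_1x^Ty-\frac{b_2}2\|y\|^2.
\]
The function $\varphi$ has a Lipschitz gradient, with $\|\nabla\varphi\|\le r/2$ and $\nabla^2\varphi\preceq I$ almost everywhere. Hence $\tilde f(\bullet,y)$ is convex. On $\X_{\eta_0}$, the two Lipschitz constants of $\psi$ are at most $b_j\|\xi\|+C'\varrho$, where $C'$ does not depend on $\varrho$, $r$ or $\bar x$. Their root mean squares are at most $\vartheta L_j+C'\varrho$. Fix $\varrho$ so small that this is at most $L_j$ for $j=1,2$. Then Assumption~\ref{ass:upper} holds with the prescribed constants.

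The quadratic terms cancel in the implicit function:
\[
\fimp(x)=-\lambda\varphi(x)-\tfrac12b_2k\sigma^2.
\]
Take $r=4\sqrt{\epsilon/\lambda}$. Then $\lambda\varphi(\bar x)=2\epsilon$, so every $\epsilon$-minimizer lies in the open ball of radius $r$ around $\bar x$. Outside this ball, $\tilde f$ does not depend on $\bar x$. The cube contains $\lfloor\varrho/(2r)\rfloor^k$ disjoint open balls of radius $r$. Choose one uniformly at random and apply \eqref{needle}. For small $r$, the function $\fimp$ is nonconvex, since it is nonconstant and attains its maximum in the interior of $\X$.

{\bf(b)} Let $r=D/2$, $\X=r\mathbb B$, $\eta_0=r$ and $\lambda=16\epsilon/r^2$. For $\nu$ uniform on $\mathbb S$, define
\[
\tilde f(x,y)=\frac\lambda2\Big(\|x\|^2-\big(\nu^Tx-\tfrac r2\big)_+^2-x^Ty\Big).
\]
This is convex in $x$. On $\X_{\eta_0}=2r\mathbb B$ we may take $L_1(\omega)=\lambda(9r+\|\xi\|)/2$ and $L_2(\omega)=\lambda r$. By the choice of $\epsilon$ and $n$,
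\[
2L_1+L_2\le10\lambda r+\lambda\sigma\sqrt n\le L/2+L/2.
\]
The implicit function is $-\frac\lambda2(\nu^Tx-\frac r2)_+^2$, and its minimum on $\X$ is $-2\epsilon$. All $\epsilon$-minimizers lie in the region $\{\nu^Tx>r/2\}$, outside which $\tilde f$ does not depend on $\nu$. A fixed point of $2r\mathbb B$ lies in this region with probability at most $e^{-n/32}$. Apply \eqref{needle}.
\end{proof}

For Gaussian shocks and $L_1,L_2>0$, Theorems~\ref{thm:main} and~\ref{thm:lower} place the optimal exponent of $1/\epsilon$ between $\kappa/2-1/2$ and $\kappa/2+2$. In particular, the weights $2$ and $1$ in \eqref{kappa} cannot be lowered.

\subsection{Linear complementarity constraints}\label{sec:affine}
The preceding examples hide information in the leader's loss. In the next one all data are explicit, the loss is linear and $L_1=0$.

\begin{proposition}\label{prop:cut}
Fix $\gamma\in(0,1)$ and an integer $\Delta\ge1$, and let $r\in(0,\frac12]$. For every graph with $n$ vertices and maximum degree at most $\Delta$, there is an instance of \eqref{prob} with a Gaussian shock, linear $\tilde f$, quadratic $h$ and a strongly monotone linear complementarity problem at the lower level, such that for $\epsilon=\gamma r^2n/4$:

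\noindent(i) $\kappa\le2\Delta^3n/\gamma^2$, $\ \I L^2D^4/\epsilon^2\le512\Delta^3n/\gamma^2$, and $\Gamma=4\Delta^2/(\gamma r)^2$;

\noindent(ii) any $\epsilon$-minimizer yields the size of a maximum cut within an additive error of $\gamma n$.
\end{proposition}
\begin{proof}
Let $A$ be the oriented edge--vertex incidence matrix, $\sigma=1$, $\X=[-r,r]^n$ and $h=\frac\gamma2\|\bullet\|^2$. The followers solve
\[
0\le y^+\perp y^+-z\ge0,\qquad0\le y^-\perp y^-+z\ge0,
\]
and $\tilde f=-\mathbf 1^T(y^++y^-)$. Thus $\Psi=-\|z\|_1$. We have $\I\le2\Delta$, $L=L_2=\Delta\sqrt n$ and $D=2r\sqrt n$, which gives (i).

Let $\varphi(t)=\E|t+\xi_1|$, where $\xi_1$ is standard normal. This function is even and convex, and $\varphi''$ is twice the normal density. So $\varphi''\ge0.48$ on $[-1,1]$, and $b\triangleq\varphi(2r)-\varphi(0)\ge\frac34r^2$. The function $\Phi(x,x)=-\sum_{ij}\varphi(x_i-x_j)$, summed over the edges, is concave. At a vertex of $\X$ it equals a constant minus $b$ times the size of the corresponding cut.

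Since $0\le h\le\gamma r^2n/2$ on $\X$, an $\epsilon$-minimizer $x$ of $\fimp$ minimizes $\Phi(x,x)$ within $\frac34\gamma r^2n$. Round its coordinates independently to $\pm r$, preserving their means. By concavity, the expected value of $\Phi$ does not increase. The expected cut size $\frac12\sum_{ij}(1-x_ix_j/r^2)$ is therefore within $\frac34\gamma r^2n/b\le\gamma n$ of the maximum.
\end{proof}

The randomized gap exponential time hypothesis \cite{Din,MR}, combined with the linear-size reductions of \cite{PY}, implies that for some $\gamma$ and $\Delta$ no algorithm computes the estimate in (ii) in time $2^{o(n)}$. Under this hypothesis, running times of the form $e^{o(\kappa)}\mathrm{poly}(n)$ for each fixed $\Gamma$, or $\exp(o(\I L^2D^4/\epsilon^2))\,\mathrm{poly}(n)$, are impossible even for these instances.

\subsection{Single-stage SMPECs}\label{sec:single}
The single-stage counterpart of \eqref{prob} replaces the followers' map by $\E[G(\bullet,s(x,\omega))]$.

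\begin{proposition}\label{prop:single}
For all $n$ and $\sigma>0$, there is a class of data with $\mu=L=1$ whose two-stage problems satisfy Assumptions~\ref{ass:upper}--\ref{ass:lower} with a Gaussian shock and $\kappa=\sigma^{-2}$, while solving its single-stage problems to accuracy $1/8$ requires at least $\frac23e^{n/32}-1$ evaluations.
\end{proposition}
\begin{proof}
Let $\X=\Y=\mathbb B$, $h=\frac12\|\bullet\|^2$, $A=I$, $G(y,s)=y-z$ and $\tilde f(y)=-(\nu^Ty-\frac14)_+$ with $\nu\in\mathbb S$. The two-stage response is the projection of $x+\xi$ onto $\mathbb B$, so $L_1=0$ and $L_2=1$. The single-stage response is $y=x$. The resulting objective equals $-\frac14$ at $x=\nu$ and is nonnegative where $\nu^Tx\le\frac14$. Choose $\nu$ uniformly and apply \eqref{needle} with $q=e^{-n/32}$.
\end{proof}

\section{Concluding remarks}
When followers respond to a noisy linear signal of the leader's decision, the difficulty of global minimization is controlled by $\kappa$. For Gaussian shocks the implicit function is convex when $\kappa\le1$. Beyond this threshold the worst-case complexity is $\epsilon^{-\kappa/2+\cO(1)}$, and restarted stochastic approximation attains it.

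The guarantee is useful when $\kappa$ is small compared with $n$. If the loss is a sum of $n$ comparable terms, then $\kappa$ can grow linearly with $n$, as it does in Proposition~\ref{prop:cut}. We have not optimized the absolute constants or tested the scheme numerically. We also do not know whether the exponent $\kappa/2$ holds under Assumption~\ref{ass:shock} alone, or whether the dependence on $\epsilon$ can be improved when $L_1=0$, $h$ is quadratic and the shock is Gaussian.

\begin{thebibliography}{99}\small
\bibitem{AKK} {\sc S.~Arora, D.~Karger, and M.~Karpinski}, {\em Polynomial time approximation schemes for dense instances of NP-hard problems}, J. Comput. System Sci., 58 (1999), pp.~193--210.
\bibitem{AIMM} {\sc W.~Azizian, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos}, {\em The global convergence time of stochastic gradient descent in non-convex landscapes: Sharp estimates via large deviations}, in ICML, 2025.
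\bibitem{Ball} {\sc K.~Ball}, {\em An elementary introduction to modern convex geometry}, in Flavors of Geometry, Cambridge University Press, 1997, pp.~1--58.
\bibitem{CT} {\sc T.~M. Cover and J.~A. Thomas}, {\em Elements of Information Theory}, 2nd ed., Wiley, 2006.
\bibitem{CSY} {\sc S.~Cui, U.~V. Shanbhag, and F.~Yousefian}, {\em Complexity guarantees for an implicit smoothing-enabled method for stochastic MPECs}, Math. Program., 198 (2023), pp.~1153--1225; arXiv:2104.08406.
\bibitem{CMO} {\sc A.~Cutkosky, H.~Mehta, and F.~Orabona}, {\em Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion}, in ICML, 2023.
\bibitem{DX} {\sc V.~DeMiguel and H.~Xu}, {\em A stochastic multiple-leader Stackelberg model: Analysis, computation, and application}, Oper. Res., 57 (2009), pp.~1220--1235.
\bibitem{Din} {\sc I.~Dinur}, {\em Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover}, ECCC Report TR16-128, 2016.
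\bibitem{ESY} {\sc M.~Ebrahimi, U.~V. Shanbhag, and F.~Yousefian}, {\em On the resolution of stochastic MPECs over networks: Distributed implicit zeroth-order gradient tracking methods}, arXiv:2505.22916, 2025.
\bibitem{FP} {\sc M.~Fischer and D.~Paccagnan}, {\em Black-box followers, white-box leaders: Partial zeroth-order methods for MPECs}, arXiv:2605.16685, 2026.
\bibitem{JZM} {\sc M.~Jagadeesan, T.~Zrnic, and C.~Mendler-D\"unner}, {\em Regret minimization with performative feedback}, in ICML, 2022.
\bibitem{KPWZS} {\sc G.~Kornowski, S.~Padmanabhan, K.~Wang, Z.~Zhang, and S.~Sra}, {\em First-order methods for linearly constrained bilevel optimization}, in NeurIPS, 2024.
\bibitem{LWYL} {\sc C.~Liu, Z.~Wan, H.~Ye, and J.~C.~S. Lui}, {\em Stochastic non-smooth non-convex optimization with decision-dependent distributions}, arXiv:2605.06549, 2026.
\bibitem{LPR} {\sc Z.-Q. Luo, J.-S. Pang, and D.~Ralph}, {\em Mathematical Programs with Equilibrium Constraints}, Cambridge University Press, 1996.
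\bibitem{MR} {\sc P.~Manurangsi and P.~Raghavendra}, {\em A birthday repetition theorem and complexity of approximating dense CSPs}, in ICALP, 2017.
\bibitem{MS} {\sc C.~Mathieu and W.~Schudy}, {\em Yet another algorithm for dense max cut: Go greedy}, in SODA, 2008.
\bibitem{MPZ} {\sc J.~Miller, J.~C. Perdomo, and T.~Zrnic}, {\em Outside the echo chamber: Optimizing the performative risk}, in ICML, 2021.
\bibitem{MSMS} {\sc B.~Muzellec, K.~Sato, M.~Massias, and T.~Suzuki}, {\em Dimension-free convergence rates for gradient Langevin dynamics in RKHS}, in COLT, 2022.
\bibitem{NY} {\sc A.~S. Nemirovsky and D.~B. Yudin}, {\em Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{OKZ} {\sc J.~Outrata, M.~Ko\v cvara, and J.~Zowe}, {\em Nonsmooth Approach to Optimization Problems with Equilibrium Constraints}, Kluwer, 1998.
\bibitem{PY} {\sc C.~H. Papadimitriou and M.~Yannakakis}, {\em Optimization, approximation, and complexity classes}, J. Comput. System Sci., 43 (1991), pp.~425--440.
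\bibitem{PW} {\sc M.~Patriksson and L.~Wynter}, {\em Stochastic mathematical programs with equilibrium constraints}, Oper. Res. Lett., 25 (1999), pp.~159--167.
\bibitem{PZMH} {\sc J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt}, {\em Performative prediction}, in ICML, 2020.
\bibitem{QSY} {\sc Y.~Qiu, U.~V. Shanbhag, and F.~Yousefian}, {\em Zeroth-order federated methods for stochastic MPECs and nondifferentiable nonconvex hierarchical optimization}, arXiv:2309.13024, 2023.
\bibitem{RRT} {\sc M.~Raginsky, A.~Rakhlin, and M.~Telgarsky}, {\em Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis}, in COLT, 2017.
\bibitem{Sha} {\sc O.~Shamir}, {\em An optimal algorithm for bandit and zero-order convex optimization with two-point feedback}, J. Mach. Learn. Res., 18(52) (2017), pp.~1--11.
\bibitem{SSM} {\sc H.~D. Sherali, A.~L. Soyster, and F.~H. Murphy}, {\em Stackelberg--Nash--Cournot equilibria: Characterizations and computations}, Oper. Res., 31 (1983), pp.~253--276.
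\bibitem{Vav} {\sc S.~A. Vavasis}, {\em Approximation algorithms for indefinite quadratic programming}, Math. Program., 57 (1992), pp.~279--311.
\bibitem{Xiao} {\sc L.~Xiao}, {\em Dual averaging methods for regularized stochastic learning and online optimization}, J. Mach. Learn. Res., 11 (2010), pp.~2543--2596.
\bibitem{ZLJSJ} {\sc J.~Zhang, H.~Lin, S.~Jegelka, A.~Jadbabaie, and S.~Sra}, {\em Complexity of finding stationary points of nonsmooth nonconvex functions}, arXiv:2002.04130, 2020.
\end{thebibliography}

\end{document}
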